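# Memory, Sampling and Delay in Variance-Reduced Forward-Backward Splitting: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sum monotone inclusions are often solved by forward-backward splitting with a variance-reduced estimator. For ill-conditioned problems with $n$ components and condition number $\kappa$, the framework of Zhang, Haskell and Ye uses $O(\kappa^2)$ evaluations per digit of accuracy, and an outer Catalyst loop lowers this to $\tilde O(\sqrt n\kappa)$. We determine how much can be gained inside one loop. We allow linear estimators with arbitrary time-invariant bias, $O(b)$ evaluations per iteration, a delay $\tau$, and an anchor that averages the last $q$ iterates. For $\kappa^2\gtrsim n$, the optimal number of iterations per digit is

$$\Theta\left(\kappa\left[\tau+\frac{\tau^2}{q}+\min\left\{\frac{\kappa}{b},\ \frac{\sqrt n}{b}+\frac{n}{\sqrt{qb^3}}\right\}\right]\right).$$

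Thus, for $\kappa\gg\sqrt n$, the Catalyst rate requires an anchor that spans a constant fraction of a pass over the data. Without an anchor, delay has a quadratic cost. With one, an explicit algorithm attains the Catalyst rate and has linear speedup on up to $\sqrt n$ cores.

**Keywords:** monotone inclusion, variance-reduced algorithms, lower bounds, biased estimators, Catalyst acceleration, asynchronous computing

## 1. Introduction

Saddle-point problems and games built from data lead to inclusions $0\in A(x)+\frac1n\sum_iB_i(x)$. When $n$ is large, the average in the forward step of forward-backward (FB) splitting is replaced by an estimator such as SVRG (Johnson and Zhang, 2013) or SAGA (Defazio et al., 2014).

Building on Balamurugan and Bach (2016), Zhang, Haskell and Ye (2022) analyze a family of unbiased estimators of this type. They obtain the complexity $O((n+\kappa^2)\log(1/\epsilon))$, which Catalyst improves to $\tilde O(\sqrt n\kappa\log(1/\epsilon))$ when $\kappa^2\ge n$. For $A=0$, they also prove that asynchronous variants reach a neighborhood of the solution. They leave biased estimators, such as SAG (Schmidt et al., 2017), and other means of acceleration for future work.

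Later methods reach the factor $\sqrt n$ without an outer loop (Alacaoglu and Malitsky, 2022; Kovalev et al., 2022). Like Catalyst and the negative momentum of Allen-Zhu (2017), they pull the iterate toward an old point, or *anchor*. Reflected methods without an anchor have weaker guarantees, with a factor $n$ (Alacaoglu et al., 2021) or $n^{2/3}$ (Tran-Dinh, 2025). In a nonmonotone setting, Tran-Dinh and Nguyen-Trung (2026) ask whether biased estimators can improve on $n^{2/3}$.

Oracle lower bounds cannot explain these differences, since they also apply to the faster methods. They give the factor $\sqrt n$ under mean-square Lipschitz continuity (Han et al., 2024; Zhou, 2026), and the factor $\tau$ for a delay of $\tau$ rounds (Censor and Shehu, 2026).

We study a framework that lets the estimator be biased, minibatched and delayed, and that includes an anchor with finite memory. We find its optimal rate up to absolute constants. The lower bounds exceed the oracle bounds by polynomial factors whenever the memory is short and the problem is sufficiently ill-conditioned.

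Our analysis of the mean iterate follows the polynomial method of Arjevani et al. (2016) and the transfer-function viewpoint of Wu et al. (2024). The mean iterate does not reveal how many components are evaluated, however. The main new ingredient is a hard instance, analyzed through Gram determinants, on which too few evaluations force instability.

Section 2 fixes the setting, and Section 3 gives the framework, the main theorem and an optimal algorithm. Sections 4 and 5 present the lower bounds due to sampling and delay. Section 6 treats specific algorithms, and Section 7 concludes. The proofs are collected in the appendices.

## 2. Preliminaries

We seek the solution $x^*\in\mathbb R^d$ of

$$0\in A(x)+B(x),\qquad B=\frac1n\sum_{i=1}^nB_i,\tag{1}$$

under the hypotheses of Zhang et al. (2022).

**Assumption 1.** $A$ is maximal monotone, $B$ is $\mu$-strongly monotone, and each $B_i$ is $L$-Lipschitz.

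We write $\kappa=L/\mu$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. An algorithm may depend on $n,\mu,L$, but not on $d$.

**Definition 1.** An algorithm has *time constant* $T>0$ if there is a $K_0<\infty$ such that

$$\mathbb E\|x_k-x^*\|^2\le K_0e^{-2k/T}\|x_0-x^*\|^2\tag{2}$$

for all $k$, all $x_0$, and all problems satisfying Assumption 1, in every dimension.

Such an algorithm needs $O(T)$ iterations per additional digit of accuracy. The prefactor $K_0$ is unrestricted, so our lower bounds cannot be avoided by an expensive initial phase.

## 3. Anchored variance-reduced forward-backward splitting

Set $x_k=x_0$ for $k\le0$ and consider

$$x_k=(I+\gamma A)^{-1}\Big(\sum_{j=1}^qa_jx_{k-j}-\gamma\,\mathcal G_k\Big),\qquad k\ge1.\tag{3}$$

Here $\gamma>0$, $a_j\ge0$ and $\sum_ja_j=1$ are fixed. We call $q$ the *memory*. Ordinary FB splitting has $q=1$.

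The algorithm may draw a random seed $\Xi$, such as coin flips or permutations, independently of the problem. A quantity is *prescribed* if it is determined by $\Xi$. Given $\Xi$, the minibatches $I_1,I_2,\ldots\subseteq[n]$ are independent and uniform, with prescribed sizes.

**Definition 2.** A *linear estimator with delay* $\tau\ge1$ has the form $\mathcal G_k=\frac1n\sum_ig_i^k$, where:

- In iteration $k$, $B_i$ is evaluated at a prescribed finite list of linear combinations of $\{x_t:t\le k-\tau\}$. If $i\in I_k$, it is also evaluated at a second such list.
- The vector $g_i^k$ is a weighted sum of the values of $B_i$ obtained so far. The weight of a value obtained in iteration $u$ is a prescribed real function of the indicators $\mathbb I(i\in I_u),\dots,\mathbb I(i\in I_k)$.

It has *budget* $b\ge1$ if the first $K$ iterations use at most $3bK+o(K)$ evaluations in expectation.

The synchronous case is $\tau=1$. The factor 3 is only a convenient normalization. For linear components,

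$$g_i^k=B_i\sum_{t=0}^{k-1}W_i(k,t)\,x_t,\tag{4}$$

where the random matrices $W_i$ do not depend on the problem. We replace unbiasedness by the following condition.

**Assumption 2.** There is a deterministic, absolutely summable real sequence $(h_j)_{j\ge\tau}$ with $\sum_jh_j=1$ such that the matrix $W$ defined by $\sum_tW(k,t)x_t=\sum_jh_jx_{k-j}$ satisfies one of the following:

- (2.1) $\mathbb E[W_i\mid\Xi]=W$ for every $i$.
- (2.2) No minibatches are drawn, so that all evaluations are prescribed, and $\frac1n\sum_iW_i=W$.

In words, $\mathcal G_k$ estimates $\sum_jh_jB(x_{k-j})$. Storage is unlimited, and the schedule and the individual weights may vary arbitrarily in time.

Let $\mathcal C(b,q,\tau)$ be the class of algorithms (3) whose estimator satisfies Definition 2 and Assumption 2. Define

$$\Sigma=\frac{\sqrt n}{b}+\frac n{\sqrt{qb^3}},\qquad \Lambda=\tau+\frac{\tau^2}q+\min\Big\{\frac\kappa b,\Sigma\Big\}.\tag{5}$$

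**Theorem 3.** There is an absolute constant $C_0$ such that the following holds for $\kappa^2\ge C_0n$ and all positive integers $q$, $\tau$ and $b\le n$. The infimum of the time constants of algorithms in $\mathcal C(b,q,\tau)$ lies between $c\kappa\Lambda$ and $C\kappa\Lambda$.

Theorem 3 is the combination of Theorems 4, 7 and 9. The upper bound is attained by the next algorithm. It stretches the reflection of Malitsky and Tam (2020) over the delay, and it anchors at two time scales.

> **Algorithm 1: Anchored splitting with delayed reflection**
>
> Set $M=\lceil n/b\rceil$, $r_1=\min\{q,\tau\}$, $r_2=\min\{q,M\}$ and $\gamma=10^{-5}/(L\Lambda)$.
>
> Set $a_j=\sum_{p=1}^2\mathbb I(j\le r_p)/(4r_p^2)$ for $j\ge2$, and $a_1=1-\sum_{j\ge2}a_j$.
>
> Initialize the proxies $\phi_i=B_i(x_0)$. For $k=1,2,\dots$:
>
> 1. Set $\phi_i=B_i(x_{k-\tau})$ for every $i\equiv k\pmod M$.
> 2. Draw a minibatch $I_k$ of size $b$.
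> 3. Set $\mathcal G_k=\frac1n\sum_i\phi_i+\frac1b\sum_{i\in I_k}\big(2B_i(x_{k-\tau})-B_i(x_{k-2\tau})-\phi_i\big)$.
> 4. Compute $x_k$ from (3).

This algorithm belongs to $\mathcal C(b,q,\tau)$, with $h_\tau=2$ and $h_{2\tau}=-1$.

**Theorem 4.** Suppose Assumption 1 holds and $\kappa^2\ge n\ge b$. Then Algorithm 1 satisfies

$$\mathbb E\|x_k-x^*\|^2\le\frac8{\gamma\mu}\Big(1+\frac{\gamma\mu}5\Big)^{-k}\|x_0-x^*\|^2,\qquad k\ge0.$$

For the lower bounds, we associate with an algorithm the quantities

$$P(w)=1-\sum_ja_jw^j,\qquad H(w)=\sum_jh_jw^j,\qquad \ell=\sum_jja_j.$$

**Lemma 5.** Suppose $\kappa\ge2$ and an algorithm in $\mathcal C(b,q,\tau)$ has time constant $T$. Let $\rho=e^{1/T}$. Then $H$ is analytic in $|w|<\rho$, and in this disc

$$\operatorname{Re}\big(P(w)+\gamma\beta H(w)\big)>0\quad\text{whenever }\operatorname{Re}\beta\ge\mu,\ |\beta|\le L.\tag{6}$$

Furthermore,

$$T\ge\frac{\ell}{4\gamma\mu},\qquad |H'(w)|\le\frac{4\big(\operatorname{Re}P(w)+\gamma\mu|H(w)|\big)}{\gamma L(\rho-|w|)}.\tag{7}$$

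## 4. Acceleration by anchoring

The intuition for the first lower bound is as follows. A typical component is evaluated once every $n/b$ iterations, so the estimator cannot track rotations at all speeds up to $s\gg b/n$. The backward step and the anchor damp these rotations at a rate of at most about $qs^2$. If the tracking error can generate new rotations, then a large step-size is unstable.

The next lemma makes this precise. Its parameters $R$ and $S$ measure the damping and the range of speeds.

**Lemma 6.** Suppose $n\ge2$ and an algorithm in $\mathcal C(b,q,\tau)$ has a finite time constant. Let $\delta,R,S>0$ satisfy

$$\gamma\mu\le R\le S\le\gamma L/16,\qquad n\delta S\ge2\cdot10^5\,bR.$$

Suppose there is a continuous path $\Gamma$ in $0<|w|\le e^{-\delta}$ on which

$$|H-1|\le1/32,\qquad \operatorname{Re}P\le R,\qquad S/4\le|P|\le S,$$

and that the values of $P$ at its endpoints differ by at least $S/4$. Then $\gamma^2L^2\le10^6\,nRS$.

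By (7), a fast algorithm has $H\approx1$ near $w=1$. This supplies a suitable path and gives the following bound.

**Theorem 7.** Suppose $\kappa^2\ge C_0n$. Every time constant of an algorithm in $\mathcal C(b,q,\tau)$ satisfies $T\ge c\kappa\min\{\kappa/b,\Sigma\}$.

To count evaluations, we charge at least one unit per iteration and minimize $b\kappa\Lambda$ over $b$.

**Corollary 8.** Suppose $\kappa^2\ge C_0n$ and $\tau=1$. With memory $q$, the optimal number of evaluations per digit is

$$\Theta\Big(\kappa\min\big\{\kappa,\ \sqrt n+(n^2/q)^{1/3}\big\}\Big).$$

For $q=1$ this is $\min\{\kappa^2,n^{2/3}\kappa\}$. Hence no choice of bias, minibatches or storage in our framework improves the rate $\kappa^2$ of Zhang et al. (2022) when $\sqrt{C_0n}\le\kappa\le n^{2/3}$.

When $\kappa/\sqrt n\to\infty$, Theorem 3 shows that the Catalyst rate $\sqrt n\kappa$ is attainable exactly when $b=O(\sqrt n)$ and $qb=\Omega(n)$.

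## 5. Asynchronous implementation

A delay $\tau$ models $\tau$ cores that deliver their evaluations in turn to a central memory, where (3) is applied. Results that arrive early can be held until they are due. The next bound holds even if $B$ is evaluated exactly.

**Theorem 9.** Suppose $\kappa\ge C$. For every $n$ and $b$, every time constant of an algorithm in $\mathcal C(b,q,\tau)$ satisfies $T\ge c\kappa(\tau+\tau^2/q)$.

If evaluations dominate the cost and $b=1$, the elapsed time per digit is proportional to $T/\tau$.

**Corollary 10.** Suppose $\kappa^2\ge C_0n$, $b=1$ and $\tau\le n$. The optimal value of $T/\tau$ is

$$\Theta\Big(\kappa\tau+\frac{\kappa\min\{\kappa,n\}}\tau\Big)\ \text{ for }q=1,\qquad \Theta\Big(\kappa+\frac{\sqrt n\kappa}\tau\Big)\ \text{ for }q=n.$$

Without an anchor, using substantially more than $\sqrt{\min\{\kappa,n\}}$ cores increases the elapsed time. With an anchor, Algorithm 1 has linear speedup up to $\sqrt n$ cores. It converges to $x^*$ itself, permits $A\ne0$, and requires neither sparsity nor bounded operator values.

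## 6. Examples

### 6.1 Unbiased proxy methods

The algorithms GD, SVRG, SAGA, SVRG-rand, SAGD, HSAG and SAGA+SVRG-rand in Zhang et al. (2022) satisfy Assumption 2.1 with $H(w)=w$. Under a constant delay, they have $H(w)=w^\tau$.

**Proposition 11.** If $q=1$, $\kappa\ge2$ and $H(w)=w^\tau$, then $T\ge\tau^2\kappa^2/20$.

Thus, for general $A$, running these estimators on $\tau$ cores takes elapsed time $\Omega(\tau\kappa^2)$ per digit. This shows the price of dropping the restriction $A=0$ from their asynchronous analysis.

### 6.2 SARAH, reflection and reshuffling

SARAH (Nguyen et al., 2017) is conditionally biased, but it satisfies Assumption 2.1 with $H(w)=w$. Applying SVRG, SAGA or SARAH to the reflected direction gives $H(w)=2w-w^2$. Cyclic and reshuffled versions of SVRG and SARAH satisfy Assumption 2.2. Theorems 7 and 9 apply to all of them.

### 6.3 SAG

With its table initialized at $x_0$, SAG satisfies Assumption 2.1 with $h_j=\frac1n(1-\frac1n)^{j-1}$. Morin and Giselsson (2019) study this bias for cocoercive equations. Under Assumption 1 it is very costly.

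**Proposition 12.** If $q=1$ and $\kappa\ge7$, then SAG with any constant step-size has $T\ge n^2\kappa^2/256$.

In the worst case, SAG therefore needs $\Omega(n)$ times as many evaluations as deterministic FB splitting.

### 6.4 Summary

| Estimator | Memory | Budget | Delay | Evaluations per digit |
|---|---|---|---|---|
| unbiased | $1$ | $1$ | $1$ | $\kappa^2$ |
| any | $1$ | $1$ | $1$ | $\min\{\kappa^2,n\kappa\}$ |
| any | $1$ | best | $1$ | $\min\{\kappa^2,n^{2/3}\kappa\}$ |
| any | $q\le\sqrt n$ | best | $1$ | $\min\{\kappa^2,(n^2/q)^{1/3}\kappa\}$ |
| any | $1$ | $1$ | $\tau$ | $\tau^2\kappa+\min\{\kappa^2,n\kappa\}$ |
| any | $n$ | $1$ | $\tau\le n$ | $(\tau+\sqrt n)\kappa$ |

*Table 1: Optimal orders within the framework when $\kappa^2\ge C_0n$.*

## 7. Conclusion and future work

We have determined the joint cost of limited memory, sampling and delay in variance-reduced FB splitting. Bias and minibatches recover part of the gain of Catalyst, and a long anchor is necessary and sufficient for the rest.

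The lower bounds concern constant step-sizes and problem-independent linear weights with time-invariant bias. The hard instances use a skew-symmetric $A$. Those for Theorem 7 also use nonmonotone components, as Assumption 1 permits, and their dimension grows with the horizon. We do not address adaptive weights, monotone components, or the case where $A$ is a subdifferential.

## Appendix A. Proofs for Section 3 (anchored splitting)

### A.1 Proof of Theorem 4 (linear convergence rate)

The weights of Algorithm 1 satisfy $a_1\ge1/2$, $\ell\le5/4$, and $a_j\ge1/(4r^2)$ for $j\le r$ and $r\in\{r_1,r_2\}$. Since $\kappa\Lambda\ge\tau+n/b$, we also have $\gamma\mu(M+\tau)\le1$.

**One iteration.** Put

$$u_k=x_k-x^*,\qquad v_k=B(x_k)-B(x^*),\qquad d_k=\sum_ja_j\|x_k-x_{k-j}\|^2.$$

For any sequence $f$, write $\nabla f_k=f_k-f_{k-\tau}$. Then $\mathcal G_k=B(x^*)+v_k-\nabla^2v_k+\xi_k$, where $\xi_k$ has mean zero given $I_1,\dots,I_{k-1}$. Monotonicity of $A$ gives

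$$\Big\langle x_k-\sum_ja_jx_{k-j}+\gamma(\mathcal G_k-B(x^*)),\,u_k\Big\rangle\le0.$$

Moreover,

$$-2\gamma\,\mathbb E\langle\xi_k,u_k\rangle=-2\gamma\,\mathbb E\langle\xi_k,x_k-x_{k-1}\rangle\le\mathbb E\big[4\gamma^2\|\xi_k\|^2+d_k/2\big].$$

Expanding the inner product and using strong monotonicity, we obtain

$$\mathbb E\Big[\|u_k\|^2-\sum_ja_j\|u_{k-j}\|^2+\frac{d_k}2+2\gamma\mu\|u_k\|^2\Big]\le\mathbb E\big[2\gamma\langle\nabla^2v_k,u_k\rangle+4\gamma^2\|\xi_k\|^2\big].\tag{8}$$

**Summation.** Fix $K$, let $\eta=\gamma\mu/5$, and define

$$\chi_k=(1-k/K)_+,\qquad p_k=(1+\eta)^k\chi_k,\qquad \pi_k=(1+\eta)^k(\chi_k-\chi_{k+1}).$$

The sequence $\chi$ is convex and nonincreasing. Hence, for $k\ge0$ and $1\le j\le M+\tau$,

$$p_{k+j}\le2p_k,\qquad p_k-p_{k+j}\ge\pi_k-2j\eta p_k,\qquad |p_k-p_{k+j}|\le\min\{p_k,\ j(\pi_k+2\eta p_k)\}.\tag{9}$$

With all sums taken over $k\ge1$, set

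$$U=\sum p_k\mathbb E\|u_k\|^2,\quad \Psi=\sum\pi_k\mathbb E\|u_k\|^2,\quad \mathcal D=\sum p_k\mathbb Ed_k,\quad N_j^2=\sum p_k\mathbb E\|x_k-x_{k-j}\|^2,$$

and let $N_*=\max_{0\le j<M}N_j$. By (9), delaying the differences in $N_j^2$ by at most $M+\tau$ iterations at most doubles the sum.

Multiply (8) by $p_k$ and sum. The first two terms contribute at least $\Psi-3\eta U-3\|u_0\|^2$. Summation by parts gives

$$\sum p_k\langle\nabla^2v_k,u_k\rangle=\sum(p_k-p_{k+\tau})\langle\nabla v_k,u_k\rangle-\sum p_k\langle\nabla v_{k-\tau},\nabla u_k\rangle.$$

By (9), Cauchy–Schwarz and $\gamma L\tau\le1$, the expectation of this expression, multiplied by $2\gamma$, is at most

$$2\gamma LN_\tau\sqrt{\tau(\Psi+2\eta U)}+4\gamma LN_\tau^2\le\Psi+2\eta U+5\gamma LN_\tau^2.$$

In iteration $k$, we have $\phi_i=B_i(x_{k-\tau-j})$ with $j=(k-i)\bmod M$. Each value of $j$ occurs for a fraction at most $2/M$ of the indices. The variance bound for a sample mean therefore yields

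$$\sum p_k\mathbb E\|\xi_k\|^2\le\frac{4L^2}b(N_\tau^2+2N_*^2).$$

Combining these estimates gives

$$\frac{\mathcal D}2+\gamma\mu U\le3\|u_0\|^2+21\gamma LN_\tau^2+\frac{32\gamma^2L^2}bN_*^2.\tag{10}$$

**Control of the differences.** Let $r\in\{r_1,r_2\}$, so that $\sum_{t\le r}N_t^2\le4r^2\mathcal D$. For $1\le j,t\le r$, the triangle inequality gives $N_j^2\le2N_t^2+4N_{|j-t|}^2$. Averaging over $t$ shows that $N_j^2\le40r\mathcal D$.

If $r\le J\le M+\tau$, any lag $j\le J$ splits into at most $2J/r$ lags of length at most $r$. Hence $N_j^2\le320J^2\mathcal D/r$. Taking $(J,r)=(\tau,r_1)$ and $(M,r_2)$ gives

$$N_\tau^2\le320\Lambda\mathcal D,\qquad N_*^2\le1280\,b\,\Sigma^2\mathcal D.$$

In particular, $21\gamma LN_\tau^2\le\mathcal D/4$.

If $\Sigma\le\kappa/b$, the last term of (10) is also at most $\mathcal D/4$. Otherwise $\gamma^2L^2/b\le10^{-5}\gamma\mu$. The bound $N_*^2\le6U+4M\|u_0\|^2$ then shows that this term is at most $\gamma\mu U/2+\|u_0\|^2$.

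In both cases $\gamma\mu U\le8\|u_0\|^2$. Letting $K\to\infty$ proves the theorem. ∎

### A.2 Proof of Lemma 5 (positivity)

Given $\Xi$, the iterate $x_t$ depends only on $I_1,\dots,I_t$, while $W_i(k,t)$ depends only on $I_{t+1},\dots,I_k$. These two quantities are therefore conditionally independent.

Identify $\mathbb R^2$ with $\mathbb C$. Let $A$ be multiplication by $\alpha$, where $\operatorname{Re}\alpha\ge0$, and let every $B_i$ be multiplication by $\beta$. Take $x_0=1$. By (4) and Assumption 2, $z_k=\mathbb E[x_k\mid\Xi]$ obeys the deterministic recursion

$$(1+\gamma\alpha)z_k=\sum_ja_jz_{k-j}-\gamma\beta\sum_jh_jz_{k-j}.$$

By (2) and Jensen's inequality, $Z(w)=\sum_{k\ge1}z_kw^k$ is analytic in $|w|<\rho$. For $|w|<1$,

$$\sum_{k\ge1}z_{k-j}w^k=w^jZ(w)+\frac{w(1-w^j)}{1-w}x_0.\tag{11}$$

The recursion thus becomes

$$(P+\gamma\alpha+\gamma\beta H)\Big(1-\frac{1-w}wZ\Big)=\gamma(\alpha+\beta)\ne0.$$

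The second factor is analytic in $|w|<\rho$. Hence $H$ extends meromorphically to this disc, and the first factor has no zeros there. As $\alpha$ is arbitrary, $P+\gamma\beta H$ omits the closed left half-plane. It therefore has no poles, and (6) follows.

Let $\omega=\sqrt{L^2-\mu^2}\ge L/2$ and $F_\pm=P+\gamma(\mu\pm\mathrm i\omega)H$. Carathéodory's inequality for functions with positive real part gives

$$|F_\pm'(w)|\le\frac{2\operatorname{Re}F_\pm(w)}{\rho-|w|}.$$

Since $F_+-F_-=2\mathrm i\gamma\omega H$, this proves the second bound in (7). Since $H'(1)$ is real and $P'(1)=-\ell$, we have $|F_+'(1)|\ge\ell\omega/L\ge\ell/2$. The first bound follows from $\operatorname{Re}F_+(1)=\gamma\mu$ and $\rho-1\ge1/T$. ∎

## Appendix B. Proofs for Section 4 (acceleration)

### B.1 Proof of Lemma 6 (instability from undersampling)

**The instance.** Let $\mathcal I=\{1,\dots,\lfloor n/2\rfloor\}$. Let $\mathcal H$ be the real Hilbert space with an orthonormal basis indexed by finite words over $\{*,0\}\cup\mathcal I$. Take $x_0$ to be the empty word.

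For each letter $e$, let $V_e$ prepend $e$ to a word. These operators are isometries whose ranges are orthogonal to each other and to $x_0$. Put $V=V_*$ and $\Pi=I-VV^*$. Then $\mathcal H=\bigoplus_{j\ge0}V^j\Pi\mathcal H$, and $\Pi\mathcal H$ contains $x_0$ and the range of every $V_e$ with $e\ne*$. Define

$$\gamma A=4S(V^*-V),\qquad \gamma B=2RI+S\Pi+\sqrt{RS}\,V_0.$$

The operator $A$ is skew-symmetric, and $\|B\|\le L/4$. The operator $B$ is $\mu$-strongly monotone because

$$\gamma\langle Bx,x\rangle\ge2R\|x\|^2+S\|\Pi x\|^2-\sqrt{RS}\|x\|\|\Pi x\|\ge R\|x\|^2.$$

Let $N_i=\frac L2V_i$ for $i\in\mathcal I$ and $N_i=0$ otherwise. Their average $\bar N$ has norm at most $L/4$. We choose the components as follows.

- Under Assumption 2.1, set $B_i=N_i$ for $i\in\mathcal I$, and $B_i=\frac n{n-|\mathcal I|}(B-\bar N)$ otherwise.
- Under Assumption 2.2, set $B_i=B+N_i-\bar N$.

In both cases the components are $L$-Lipschitz and average to $B$, and $x^*=0$.

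The bound (2) applies to this instance. Indeed, all possible iterates up to time $k$ lie in the finite-dimensional span of the vectors obtained from $x_0$ by at most $2k$ applications of $(I+\gamma A)^{-1},B_1,\dots,B_n$. Compressing $A$ and the $B_i$ to this span preserves Assumption 1 and these iterates.

**Reduction to matrices of low rank.** Under Assumption 2.1, enlarge $I_k\cap\mathcal I$ uniformly at random to a set $J_k\subseteq\mathcal I$ of size $\min\{|I_k|,|\mathcal I|\}$, independently for each $k$. Given $\Xi$, symmetry shows that $J_k$ is uniform and independent of $I_k\setminus\mathcal I$. Under Assumption 2.2, take $J_k=\emptyset$. Define

$$\mathcal J=\sigma(\Xi,J_1,J_2,\dots),\qquad z_k=\mathbb E[x_k\mid\mathcal J],\qquad \bar W_i=\mathbb E[W_i\mid\mathcal J].$$

The minibatches remain independent given $\mathcal J$, so $\mathbb E[W_i(k,t)x_t\mid\mathcal J]=\bar W_i(k,t)z_t$. Under Assumption 2.1, we also have $\bar W_i=W$ for $i\notin\mathcal I$. Both choices of components therefore give

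$$(I+\gamma A)z_k=\sum_ja_jz_{k-j}-\gamma By_k-\frac{\gamma L}{2n}\sum_{i\in\mathcal I}V_ie_i^k,\tag{12}$$

where $y_k=\sum_jh_jz_{k-j}$ and $e_i^k=\sum_t\bar W_i(k,t)z_t-y_k$.

For $i\in\mathcal I$, let $r_i(K)$ be the rank of the first $K$ rows of $\bar W_i$. These rows are combinations of the coefficient vectors of the evaluation points of $B_i$, where the second list of iteration $u$ is needed only if $i\in J_u$.

Let $\bar r(K)$ be the average of $r_i(K)$ over $\mathcal I$. Since $|\mathcal I|\ge n/3$, we have $\mathbb P(i\in J_u\mid\Xi)\le3\,\mathbb P(i\in I_u\mid\Xi)$, and hence $\mathbb E\bar r(K)\le27bK/n+o(K)$. By Fatou's lemma, with positive probability,

$$\bar r(K)\le28bK/n\quad\text{for infinitely many }K.\tag{13}$$

By (2), $\sum_k\|z_k\|^2<\infty$ almost surely. Fix an outcome with both properties. Then $z_k$ and $y_k$ are bounded. By (12) and the orthogonality of the ranges of the $V_i$, so is each $e_i^k$. Below, $c'$ and $C'$ denote positive constants that may depend on everything fixed so far, but not on $K$.

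**Generating functions.** Complexify $\mathcal H$. Let $Z,Y,E_i$ be the generating functions of $z_k,y_k,e_i^k$, summed over $k\ge1$. By (11), $Y=HZ+\frac{w(1-H)}{1-w}x_0$. With $D=P+2RH$, equation (12) becomes

$$(D+\gamma A+SH\Pi)Z=f_0x_0+f,\tag{14}$$

where

$$f_0=\frac w{1-w}\big[P-(2R+S)(1-H)\big],\qquad f=-\sqrt{RS}\,V_0Y-\frac{\gamma L}{2n}\sum_{i\in\mathcal I}V_iE_i.$$

On $\Gamma$ we have $f_0\ne0$, $R\le\operatorname{Re}D\le4R$ and $|D|\le4S$. The values of $D$ at the endpoints differ by at least $S/8$.

Consider the equation $D=4S(\zeta^{-1}-\zeta)$. Its roots have product $-1$, and neither has modulus one because $\operatorname{Re}D>0$. Let $\zeta=re^{\mathrm i\vartheta}$ be the root with $r<1$. Then

$$\frac D{4S}=(r^{-1}-r)\cos\vartheta-\mathrm i(r^{-1}+r)\sin\vartheta.$$

Since $|D|\le4S$, we get $r\ge1/2$ and $|\sin\vartheta|\le1/2$. The real part then gives

$$1-|\zeta|^2\le2R/S.\tag{15}$$

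Write $Z=\sum_{j\ge0}V^jZ_j$ with $Z_j\in\Pi\mathcal H$. The right side of (14) lies in $\Pi\mathcal H$, so $DZ_j+4S(Z_{j+1}-Z_{j-1})=0$ for $j\ge1$. Square summability forces $Z_j=\zeta^jZ_0$. The equation for $j=0$ reads $(4S/\zeta+SH)Z_0=f_0x_0+f$. Consequently,

$$HZ=\psi\sum_{j\ge0}\zeta^jV^j(f_0x_0+f),\qquad \psi=\frac H{4S/\zeta+SH},\qquad |\psi|\ge\frac1{10S}.\tag{16}$$

**Gram matrices.** Take a large $K$ satisfying (13), and let $m=\lfloor\delta KS/(2011R)\rfloor$. The hypothesis on $n\delta S$ ensures that $\bar r(K)\le m/2$.

Project $D$ on the direction joining its endpoint values. The intermediate value theorem gives points $w_1,\dots,w_m\in\Gamma$ with $|D(w_j)-D(w_l)|\ge S|j-l|/(8m)$. Subscripts on $\zeta$ and $\psi$ denote values at these points. Since $|\zeta|\ge1/2$, we have $|D(w_j)-D(w_l)|\le20S|\zeta_j-\zeta_l|$, and thus

$$|\zeta_j-\zeta_l|\ge|j-l|/(160m).\tag{17}$$

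For a vector-valued function $F$, let $[F]$ be the Gram matrix of $F(w_1),\dots,F(w_m)$. Define

$$\Delta_{jl}=\frac1{1-\zeta_j\bar\zeta_l},\qquad Q_{jl}=\psi_j\bar\psi_l\Delta_{jl},\qquad G_{jl}=\varphi_j\bar\varphi_l\Delta_{jl},$$

where $\varphi_j=\psi_j\zeta_jf_0(w_j)$. The functions $Y$ and $HZ$ differ only in the coordinate $x_0$. Discarding this coordinate in (16) gives

$$[Y]\succeq G+Q\circ\Big(RS[Y]+\frac{\gamma^2L^2}{4n^2}\sum_{i\in\mathcal I}[E_i]\Big),\tag{18}$$

where $\circ$ is the entrywise product. By (15), (16) and compactness of $\Gamma$, we have $1/(200RS)\le Q_{jj}\le C'$ and $|\varphi_j|\ge c'$.

Let $\lambda=320mR/S$. Cauchy's determinant formula, (15) and (17) give

$$(\Delta^{-1})_{jj}=(1-|\zeta_j|^2)\prod_{l\ne j}\Big(1+\frac{(1-|\zeta_j|^2)(1-|\zeta_l|^2)}{|\zeta_j-\zeta_l|^2}\Big)\le\prod_{t\ge1}\Big(1+\frac{\lambda^2}{t^2}\Big)^2.$$

The last product equals $(\sinh(\pi\lambda)/(\pi\lambda))^2\le e^{2\pi\lambda}\le e^{\delta K}$. Bounding $\Delta^{-1}$ by its trace shows that

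$$G\succeq c'm^{-1}e^{-\delta K}I.\tag{19}$$

In particular, $[Y]$ is positive definite.

**The determinant inequality.** The vectors $v\in\mathbb C^m$ satisfying

$$\sum_{k\le K}\Big(\sum_jv_jw_j^k\Big)\bar W_i(k,\cdot)=0$$

form a subspace of codimension at most $r_i(K)$. For these vectors, only times $k>K$ contribute to $\sum_jv_j(Y+E_i)(w_j)$. Its squared norm is therefore at most $\varepsilon\|v\|^2$, where $\varepsilon=C'me^{-2\delta K}$. Hence $[E_i]+\varepsilon I\succeq\frac12[Y]$ on a subspace of codimension at most $r_i(K)$.

Set

$$M_i=RS[Y]+\frac{\gamma^2L^2|\mathcal I|}{4n^2}\big([E_i]+\varepsilon I\big),\qquad \theta=1+\frac{\gamma^2L^2}{24nRS}.$$

All eigenvalues of $M_i$ relative to $RS[Y]$ are at least one. By the min-max principle, at least $m-r_i(K)$ of them are at least $\theta$. By concavity of $\log\det$, the average $\bar M$ of the $M_i$ satisfies

$$\det\bar M\ge\theta^{m/2}(RS)^m\det[Y].$$

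For large $K$, (19) shows that $G$ dominates the added term $\frac{\gamma^2L^2|\mathcal I|}{4n^2}\,Q\circ(\varepsilon I)$. Thus (18) implies $[Y]\succeq Q\circ\bar M$.

Oppenheim's inequality states that $\det(Q\circ\bar M)\ge\det\bar M\prod_jQ_{jj}$ for positive semidefinite $Q$ and $\bar M$ (Horn and Johnson, 2013, Section 7.8). Therefore

$$\det[Y]\ge200^{-m}\theta^{m/2}\det[Y].$$

It follows that $\theta\le200^2$, and so $\gamma^2L^2\le10^6nRS$. ∎

### B.2 Proof of Theorem 7 (sampling lower bound)

Let $s=10^6b/n$. If $s>1/100$, then $\Sigma\le C$, and the claim follows from Theorem 9, which is proved independently below. Assume $s\le1/100$, and suppose that $T\le c_1\kappa\min\{\kappa/b,\Sigma\}$ for a small absolute constant $c_1\le1$.

By (7), $\gamma L\ge\ell\kappa/(4T)$. Using $\Sigma^{-2}\ge c\,ns^2\min\{1,qs\}$ and $\kappa^2\ge C_0n$, we obtain

$$\gamma^2L^2\ge\max\Big\{\frac c{c_1^2}\,n\ell^2s^2\min\{1,qs\},\ \ \frac c{c_1}\,n\gamma\mu\ell s,\ \ C_0n\gamma^2\mu^2\Big\}.$$

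Put $R_0=\ell s\min\{1,qs\}+\gamma\mu$ and $S_0=\ell s+\gamma\mu$. Given any absolute constant $N$, we can choose $c_1$ small and $C_0$ large so that

$$\gamma^2L^2\ge N^2nR_0S_0.\tag{20}$$

Since $R_0\ge sS_0$ and $ns\ge1$, this implies $\gamma L\ge NS_0$.

For $0\le w\le t\le1$, we have $P(t)\le\min\{\ell(1-t),P(w)\}$. As long as $|H|\le2$ on $[w,1]$, integrating (7) gives

$$|H(w)-1|\le\frac4{\gamma L}\Big(\ell s+P(w)\log^+\frac{1-w}s\Big)+\frac{8\log(1+T)}\kappa.\tag{21}$$

Because $T\le\kappa^2$, the last term is at most $1/64$ when $C_0$ is large. In both cases below, the resulting bound $|H-1|\le1/32$ justifies the condition $|H|\le2$ by continuity.

**Case 1: $qs\le1/100$ and $\gamma\mu\le\ell s/100$.** Take $\delta=R_0/\ell$, $R=2R_0$ and $S=3\ell s/2$. Then $\delta\le s/50$. For $w=e^{-\delta+\mathrm i\nu}$ with $0\le\nu\le s$, Taylor's formula and $\sum_jj^2a_j\le q\ell$ give

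$$|P(w)+\mathrm i\ell\nu|\le\ell\delta+\ell qs^2\le R\le\ell s/25.$$

The arc $\Gamma$ given by $s/2\le\nu\le s$ therefore meets the conditions on $P$ in Lemma 6.

By (21), $|H(e^{-\delta})-1|\le4/N+1/64$. For $0\le\nu\le s$, we have $\rho-|w|\ge\delta/2$, so (7) gives $|H'|\le32\ell/(\gamma L)$. Hence $|H-1|\le36/N+1/64\le1/32$ on this arc for large $N$. Finally, $\delta S/R=3s/4$ and $RS\le3R_0S_0$.

**Case 2: $qs>1/100$ or $\gamma\mu>\ell s/100$.** Now $R_0\ge S_0/101$, so (20) gives $\gamma L\ge N\sqrt{n/101}\,S_0$. Take $\delta=s$ and $R=S=2S_0$. For every $w\in[0,1]$ with $P(w)\le S$, (21) gives

$$|H(w)-1|\le\frac{C(1+\log n)}{N\sqrt n}+\frac1{64}\le\frac1{32}$$

for large $N$. Since $H(0)=0$, it follows that $S<P(0)=1$.

The polynomial $P$ is strictly decreasing on $[0,1]$, and $P(e^{-s})\le\ell s\le S/2$. Thus $\Gamma=\{w\in[0,1]:S/2\le P(w)\le S\}$ is a segment in $(0,e^{-\delta}]$ that meets the path conditions of Lemma 6. Here $\delta S/R=s$ and $RS\le404R_0S_0$.

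In both cases, $\gamma\mu\le R\le S\le\gamma L/16$ and $n\delta S\ge2\cdot10^5bR$. Lemma 6 gives $\gamma^2L^2\le404\cdot10^6nR_0S_0$, which contradicts (20) for large $N$. ∎

## Appendix C. Proofs for Section 5 (asynchronous implementation)

### C.1 Proof of Theorem 9 (delay lower bound)

Choose $\alpha\in(0,1)$ with $\cos(\alpha\pi/2)=1/\kappa$. Then $1-\alpha\le1/\kappa$. For $|\nu|\le\pi$ and $t=\lceil\tau/2\rceil$, define

$$u(\nu)=(1-e^{\mathrm i\nu})^{-\alpha},\qquad \Phi(\nu)=\Big(\frac{\sin(t\nu/2)}{t\sin(\nu/2)}\Big)^4.$$

The function $u$ is integrable, has only nonnegative frequencies, and satisfies $|\arg u|\le\alpha\pi/2$. The function $\Phi$ is a trigonometric polynomial of degree less than $\tau$, with nonnegative Fourier coefficients. Since $H$ vanishes to order at least $\tau$ at zero,

$$\int_{-\pi}^{\pi}\Phi(\nu)u(\nu)H(re^{\mathrm i\nu})\,d\nu=0,\qquad r<\rho.$$

Let $\sigma$ be the symmetric probability measure with density proportional to $\Phi|u|$, and let $\hat\sigma_j=\int\cos(j\nu)\,d\sigma$. Apply (6) with $w=re^{\mathrm i\nu}$ and $\beta=Lu/|u|$, and integrate against $\sigma$. The term containing $H$ vanishes. Letting $r\to\rho$ gives

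$$\sum_{j=1}^qa_j\rho^j\hat\sigma_j\le1.\tag{22}$$

We now bound $\hat\sigma_j$ from below. We have $|\nu|^{-\alpha}\le|u|\le2|\nu|^{-\alpha}$ and $\Phi\le C\min\{1,(\tau\nu)^{-4}\}$, while $\Phi\ge c$ for $|\nu|\le1/\tau$. Therefore

$$\int\Phi|u|\ge\frac{c\,\tau^{\alpha-1}}{1-\alpha}\ge c\kappa\tau^{\alpha-1},\qquad \int\nu^2\Phi|u|\le C\tau^{\alpha-3}.$$

It follows that $1-\hat\sigma_j\le Cj^2/(\kappa\tau^2)$. For large $\kappa$, this is at most $1/2$ when $j\le2\tau$.

For larger $j$, let $e_j=\int\cos(j\nu)|u|\,d\nu$. Integrating the derivative of $\sin^{1-\alpha}(\nu/2)\cos((j+\frac12)\nu)$ over $[0,2\pi]$ gives

$$(2j+2-\alpha)e_{j+1}=(2j+\alpha)e_j.$$

Hence $e_j>0$, and $e_{j+1}\ge(1-\frac1{\kappa j})e_j$ for $j\ge1$. The number $\hat\sigma_j$ is a nonnegative combination of the $e_{j-l}$ with $|l|<\tau$, with coefficients independent of $j$. Thus $\hat\sigma_{j+1}\ge(1-\frac1{\kappa\tau})\hat\sigma_j$ for $j\ge2\tau$. Combining the two ranges,

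$$\hat\sigma_j\ge\exp\Big(-\frac{Cj}{\kappa\tau}\min\Big\{1,\frac j\tau\Big\}\Big),\qquad j\ge1.$$

By (22), some $j\le q$ satisfies $\rho^j\hat\sigma_j\le1$. Therefore $1/T\le\frac C{\kappa\tau}\min\{1,q/\tau\}$, which proves the theorem. ∎

## Appendix D. Technical details for Section 6 (examples)

In both proofs, we apply (6) with $P(w)=1-w$, $w=e^{\mathrm i\nu}$ and $\beta=\mu+\mathrm i\omega$, where $\omega=\sqrt{L^2-\mu^2}$.

### D.1 Proof of Proposition 11 (unbiased estimators)

Choose $\tau\nu=2\arcsin(1/\kappa)\le\pi/\kappa$. Then $\operatorname{Re}(\beta w^\tau)=-\mu$, so (6) gives $\gamma\mu<1-\cos\nu\le5/(\tau\kappa)^2$. The first bound in (7) completes the proof. ∎

### D.2 Proof of Proposition 12 (SAG)

On the unit circle, $1/H=1+n(\bar w-1)$, and hence $H=|H|^2(1+n(w-1))$. Choose $\nu\in(0,\pi/2)$ with $\sin\nu=2\mu/(n\omega)\le4/(n\kappa)$. Then $|1/H|\le1+n\nu\le2$, and

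$$\operatorname{Re}(\beta H)\le|H|^2(\mu-n\omega\sin\nu)\le-\mu/4.$$

By (6), $\gamma\mu<4(1-\cos\nu)\le64/(n\kappa)^2$. The first bound in (7) gives $T\ge n^2\kappa^2/256$. ∎
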